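# Is there a Representer Theorem for Almost All Data? Reflexivity and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A Banach space on which the linear representer theorem holds for all data must be reflexive. Since data are usually random, we ask whether this remains true when a null set of data may be discarded. We show that it does, for every norm and every number of observations. The reason is a strengthening of James' theorem: on any non-reflexive space the functionals which do not attain their norm contain a translate of every compact set of functionals. We also determine when the opposite extreme can occur. A space has an equivalent norm which almost no functional attains if and only if it fails the Radon–Nikodým property. In a space with that property, for any given noise distribution and a generic signal, a representer solution exists with probability one.

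**Keywords:** representer theorem, regularised interpolation, James' theorem, Haar null sets, Radon–Nikodým property

## 1 Introduction

Many methods for learning a function from finitely many observations lead to a *regularised interpolation problem*

$$\min\{\Omega(f) : f\in\mathcal B,\ L_i(f)=y_i\ \ \forall i\in\mathbb N_m\}. \tag{1}$$

Here $\mathcal B$ is a Banach space, the inputs $L_i$ are continuous linear functionals, the $y_i$ are real outputs and $\Omega$ is a regulariser. A *representer theorem* asserts that some solution has a dual element in the span of the $L_i$, so that it can be sought through $m$ coefficients.

Argyriou, Micchelli and Pontil [2] and Dinuzzo and Schölkopf [8] studied which regularisers have this property in Hilbert spaces. Schlegel [20, 21] took the question to uniform and then to reflexive Banach spaces. He observed in [21, Section 4.2] that the theory has to stop there. By James' theorem [12] a non-reflexive space carries a functional which does not attain its norm, and for this input no regulariser gives a solution of the required form. His later work [22] therefore turns to approximate solutions.

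This obstruction consists of one carefully chosen input, whereas real inputs are noisy. It is natural to hope that noise removes it. *Can a non-reflexive space have a representer theorem for almost all data?* There is some evidence in favour. The norm attaining functionals are always dense (Bishop and Phelps [3]). In spaces with the Radon–Nikodým property, such as $l^1$, they are residual (Phelps [17]).

We show that the answer is nevertheless negative. Consider inputs $L_i=y_iM+N_i$ made up of a signal $M$ and noise $N_i$. We prove three results.

- In a non-reflexive space, for every noise distribution there is a signal for which the representer theorem fails with probability as close to one as we wish.
- In a space with the Radon–Nikodým property, for every noise distribution it holds almost surely for a residual set of signals.
- A space without that property has an equivalent norm and a noise distribution for which it fails almost surely for every signal, already with one observation.

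So success for almost all data characterises reflexivity, and success on a non-null set for every equivalent norm characterises the Radon–Nikodým property. No separability is assumed.

Several earlier results describe the size of the set of functionals which do not attain their norm on a non-reflexive space. Jiménez Sevilla and Moreno [13] showed that it is weak\* dense in the dual sphere. Fonf and Lindenstrauss [9] showed that its span is dense and barrelled (see [14, Section 5] for this formulation). It need not be norm dense (Acosta, Aizpuru, Aron and García-Pacheco [1]). Our first result implies that it is never Haar null, and that every functional is a sum of two of its elements. Delbaen and Orihuela [6] found a functional failing to attain its supremum on two given sets in a weakly sequentially complete space, and we obtain this for any finite number of sets. Matoušková and Stegall [15] used translates of compact sets in a different characterisation of reflexivity, concerning convex sets with empty interior. Our second and third results form a measure theoretic counterpart of the category results of Phelps, Bourgain and Stegall (see [4, Chapter 3]). To our knowledge neither characterisation by null sets has appeared before.

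Section 2 reduces the problem to maximising linear functionals over a compact family of convex sets. Section 3 proves the three results. In Section 4 we derive the two characterisations and discuss their sharpness, and Section 5 gives examples. One lemma which adapts classical selection arguments is proved in the appendix.

## 2 Preliminaries

Throughout, $\mathcal B$ is an infinite dimensional real Banach space, regarded as a subspace of $\mathcal B^{**}$. We write $\mathbb N_m=\{1,\dots,m\}$ and $\mathbb R^+=[0,\infty)$. The closed unit ball of a space $Z$ is $B_Z$, and $\operatorname{NA}(\mathcal B)$ is the set of norm attaining functionals. Topological terms refer to the norm unless stated otherwise. A set is *residual* if it contains a dense $G_\delta$ set.

### 2.1 Representer solutions

The duality mapping is

$$J(f)=\{L\in\mathcal B^* : L(f)=\|f\|^2,\ \|L\|=\|f\|\}.$$

**Definition 2.1 (Representer solution).** A *representer solution* for the data $(L_i,y_i)_{i\in\mathbb N_m}$ is an $f\in\mathcal B$ with $L_i(f)=y_i$ for all $i$ and $J(f)\cap\operatorname{span}\{L_i\}\ne\emptyset$. For $y\in\mathbb R^m\setminus\{0\}$ we let $\mathcal R_y$ be the set of $(L_1,\dots,L_m)\in(\mathcal B^*)^m$ for which one exists.

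A representer solution is an interpolant of minimal norm (cf. [21, Section 4.1]). Indeed, if $L\in J(f)\cap\operatorname{span}\{L_i\}$ and $g$ is another interpolant, then $\|f\|^2=L(g)\le\|f\|\|g\|$. So on $\mathcal R_y$ the representer theorem for (1) holds whenever $\Omega$ is a nondecreasing function of the norm. Off $\mathcal R_y$ it fails for every $\Omega$.

Given $p=(y,N_1,\dots,N_m)$ with $y\neq0$ and $N_i\in\mathcal B^*$, put

$$G_p=\frac{\sum_i y_iN_i}{\sum_i y_i^2},\qquad Z_p=\bigcap_{i\in\mathbb N_m}\ker(N_i-y_iG_p).$$

**Lemma 2.2.** Let $M\in\mathcal B^*$. The data $(y_iM+N_i,\,y_i)_{i\in\mathbb N_m}$ have a representer solution if and only if $M+G_p$ is not identically zero on $Z_p$ and attains its supremum on $B_{Z_p}$.

**Proof.** Write $L_i=y_iM+N_i$, $H=M+G_p$ and $Z=Z_p$. Then

$$H=\frac{\sum_i y_iL_i}{\sum_i y_i^2},\qquad L_i=y_iH+(N_i-y_iG_p).$$

So $\operatorname{span}\{L_i\}=\mathbb RH+Z^\perp$, and the constraints say that $f\in Z$ and $H(f)=1$.

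Suppose $f$ satisfies them and $cH+V\in J(f)$ with $V\in Z^\perp$. Then $c=\|f\|^2>0$. For $g\in B_Z$ we have $cH(g)\le\|f\|$, that is $H(g)\le H(f/\|f\|)$.

Conversely, suppose $H$ attains a supremum $s>0$ on $B_Z$ at $g$. Then $f=g/s$ satisfies the constraints. A norm preserving extension $\tilde H$ of $H|_Z$ lies in $H+Z^\perp$, and $s^{-2}\tilde H\in J(f)$. ∎

For $m=1$ this gives $\mathcal R_y=\operatorname{NA}(\mathcal B)\setminus\{0\}$.

### 2.2 Random data and null sets

A *noise law* is a Radon probability measure $\mu$ on $(\mathbb R^m\setminus\{0\})\times(\mathcal B^*)^m$. Together with a *signal* $M\in\mathcal B^*$ it defines the random data

$$L_i=y_iM+N_i,\qquad (y,N_1,\dots,N_m)\sim\mu. \tag{2}$$

For outputs $\pm1$ and centred noise this is the usual model of two classes with means $\pm M$. No independence is assumed. Since $\mathcal R_y$ need not be Borel, "with probability at least $a$" will mean "on a Borel set of measure at least $a$".

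We use the null sets of Christensen [5], in the form given by Hunt, Sauer and Yorke [11], which does not require separability.

**Definition 2.3 (Haar null set).** A subset of a Banach space is *Haar null* if it is contained in a Borel set all of whose translates are null for one Radon probability measure. A property holds for *almost all* points if it holds outside a Haar null set.

### 2.3 Compact families

**Definition 2.4 (Compact family).** A *compact family* $(C_p,G_p)_{p\in P}$ consists of nonempty closed bounded convex sets $C_p\subset\mathcal B$ and functionals $G_p\in\mathcal B^*$, indexed by a compact metric space $P$. We require $p\mapsto G_p$ to be continuous in norm and $p\mapsto C_p$ to be continuous for the Hausdorff distance $d_H$.

We write $h_p(L)=\sup_{f\in C_p}L(f)$. Since

$$d_H(C_p,C_q)=\sup_{\|L\|\le1}|h_p(L)-h_q(L)|,$$

the function $(p,L)\mapsto h_p(L)$ is uniformly continuous when $L$ is restricted to a bounded set.

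**Lemma 2.5.** For every noise law $\mu$ and $\varepsilon>0$ there is a compact set $P$ with $\mu(P)>1-\varepsilon$ such that $(B_{Z_p},G_p)_{p\in P}$ is a compact family.

**Proof.** The rank $r(p)$ of the functionals $V_i(p)=N_i-y_iG_p$ is lower semicontinuous, hence Borel. By inner regularity there are compact subsets of its finitely many level sets whose union $P$ has measure greater than $1-\varepsilon$. On $P$ the rank is locally constant.

Near any point of $P$ there are therefore an index set $I$ and $c>0$ such that $(V_i(p))_{i\in I}$ is a basis of $Z_p^\perp$ and $\|\sum_Ia_iV_i(p)\|\ge c\sum_I|a_i|$. We have $h_p(L)=\operatorname{dist}(L,Z_p^\perp)$, and for $\|L\|\le1$ a nearest point has norm at most $2$. Hence, locally,

$$d_H(B_{Z_p},B_{Z_q})\le \frac2c\max_i\|V_i(p)-V_i(q)\|.\qquad ∎$$

### 2.4 The Radon–Nikodým property

The space $\mathcal B$ has the *Radon–Nikodým property (RNP)* if, for every probability measure $\mu$, every $\mathcal B$-valued measure $\nu$ satisfying $\|\nu(A)\|\le c\,\mu(A)$ for some constant $c$ has a Bochner density. An operator $\Phi$ on $L^1$ is *representable* if $\Phi\varphi=\int\varphi u$ for a bounded strongly measurable $u$. In that case $\|u\|_\infty=\|\Phi\|$. We need the following standard facts.

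**Proposition 2.6.**

1. $\mathcal B$ has the RNP if and only if every bounded operator $L^1[0,1]\to\mathcal B$ is representable. Compact operators on $L^1$ of a finite measure are always representable [7, Chapters III and V].
2. Let $D$ be a nonempty closed bounded convex set in a space with the RNP. The functionals $\Lambda$ which *strongly expose* $D$, meaning that the diameter of $\{x\in D:\Lambda(x)\ge\sup_D\Lambda-\eta\}$ tends to $0$ with $\eta$, form a dense $G_\delta$ set ([17], [4, Chapter 3]).
3. In a compact family, for every $q\in P$ and $f\in C_q$ there is a continuous $u:P\to\mathcal B$ with $u(q)=f$ and $u(p)\in C_p$ for all $p$. This is a case of Michael's selection theorem [16].

## 3 Existence of Representer Solutions for Random Data

### 3.1 Non-reflexive spaces

We want a single signal for which every problem in a compact family is unsolvable. Fix a compact family which satisfies the following condition.

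> **(H)** There is $\sigma\in\mathcal B^{***}$ which vanishes on $\mathcal B$ and, for every $p\in P$, takes a positive value somewhere on the weak\* closure of $C_p$ in $\mathcal B^{**}$.

James' construction builds a series by nearly minimising one support function at each step, so its terms depend on the problem. We instead first prepare a sequence along whose convex combinations all the functions $h_p$ have limits. Any sufficiently late term then serves every $p$ at once.

**Lemma 3.1.** There are $\theta>0$, functionals $W_0,S_1,S_2,\ldots\in B_{\mathcal B^*}$ and a separable subspace $E\subset\mathcal B^*$ containing all $S_n$ and $G_p$ such that, with $T_n=S_n-W_0$, the following hold.

(a) $h_p(T_n)\ge\theta$ for all $p$ and $n$.

(b) $h_p(L-tW)=h_p(L-tW_0)$ for all $p\in P$, $L\in E$, $t\ge0$ and $W\in\bigcap_n\overline{\operatorname{co}}^{\,w^*}\{S_i:i\ge n\}$.

(c) There is a function $\tau_p(L,t)$ on $P\times(E+\mathbb RW_0)\times\mathbb R^+$ such that, uniformly on compact subsets of this set,

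$$\sup\big\{|h_p(L+tT)-\tau_p(L,t)| : T\in\operatorname{co}\{T_i:i\ge n\}\big\}\longrightarrow0\qquad(n\to\infty).$$

Part (b) is the device of James and Pryce [12, 18] for dealing with sequences which have no weak\* limit. The lemma is proved in the appendix.

As a limit of convex functions, $\tau_p(L,\cdot)$ is convex. By (a) and the sublinearity of $h_p$,

$$\tau_p(L,0)=h_p(L),\qquad \tau_p(L,t)\ge t\theta-h_p(-L). \tag{3}$$

**Lemma 3.2.** Let $p\mapsto A_p\in E+\mathbb RW_0$ be continuous and let $t,\eta>0$. For all sufficiently large $n$ the functionals $A_p'=A_p+\frac t2T_n$ satisfy, for every $p\in P$,

$$\tau_p(A_p',t/2)\ge\tau_p(A_p,t)-\eta,\qquad h_p(A'_p)\le\tfrac12\big(h_p(A_p)+\tau_p(A_p,t)\big)+\eta .$$

**Proof.** Take $n$ so large that the supremum in (c) is at most $\eta$ on the compact set $\{(p,A_p,s):p\in P,\ 0\le s\le t\}$. The first inequality follows from

$$\tau_p(A_p',t/2)=\lim_{i\to\infty}h_p\Big(A_p+t\,\frac{T_n+T_i}2\Big).$$

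For the second, use $h_p(A_p')\le\tau_p(A_p,t/2)+\eta$ and the convexity of $\tau_p(A_p,\cdot)$. ∎

**Theorem 3.3 (Simultaneous James theorem).** If a compact family satisfies (H), then there is $M\in\mathcal B^*$ such that for no $p\in P$ does $M+G_p$ attain its supremum on $C_p$.

**Proof.**

***Part 1: (A series along which all the suprema keep growing)***

By (3) we can choose $R,\gamma>0$ such that

$$\tau_p(G_p,R)-h_p(G_p)\ge\gamma\qquad\text{for all }p\in P. \tag{4}$$

For indices $n_1<n_2<\cdots$ and $k\ge0$ put

$$M_k=R\sum_{j=1}^k2^{-j}T_{n_j},\qquad a_k(p)=h_p(G_p+M_k),\qquad b_k(p)=\tau_p(G_p+M_k,\,2^{-k}R).$$

Let $\eta_k=\gamma4^{-k-1}$. By Lemma 3.2 the indices can be chosen successively so that, on all of $P$,

$$b_k\ge b_{k-1}-\eta_k,\qquad a_k\le\tfrac12(a_{k-1}+b_{k-1})+\eta_k .$$

Subtracting gives

$$2^k(b_k-a_k)\ge2^{k-1}(b_{k-1}-a_{k-1})-2^{k+1}\eta_k.$$

Since $b_0-a_0\ge\gamma$ and $\sum_{k\ge1}2^{k+1}\eta_k=\gamma/2$, we get $b_k-a_k\ge2^{-k}\gamma/2$ for all $k$.

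The sequence $(M_k)$ converges in norm, so $a_k$ has a limit $a_\infty$. The sets $C_p$ and the $T_n$ are bounded, so $b_k-a_k\to0$ and $b_k\to a_\infty$ as well. Therefore

$$a_\infty\ \ge\ b_k-\sum_{j>k}\eta_j\ \ge\ a_k+2^{-k}\gamma/4\qquad\text{for all }k\ge0. \tag{5}$$

***Part 2: (The choice of the signal)***

Let $U_k=\sum_{j>k}2^{k-j}S_{n_j}$. This functional lies in the closed convex hull of $\{S_i:i\ge n_{k+1}\}$. Let $W$ be a weak\* cluster point of $(U_k)$, so that Lemma 3.1(b) applies to $W$. Define

$$M=R(U_0-W),\qquad M_k'=R\sum_{j=1}^k2^{-j}(S_{n_j}-W).$$

Then $M-M_k'=R2^{-k}(U_k-W)$. By (b) we have $h_p(G_p+M_k')=a_k(p)$, and in the limit $h_p(G_p+M)=a_\infty(p)$.

***Part 3: (No supremum is attained)***

Suppose $(G_p+M)(f)=a_\infty(p)$ for some $p\in P$ and $f\in C_p$. Since $(G_p+M_k')(f)\le a_k(p)$, inequality (5) gives

$$R2^{-k}(U_k-W)(f)\ge a_\infty(p)-a_k(p)\ge2^{-k}\gamma/4 .$$

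Thus $U_k(f)\ge W(f)+\gamma/(4R)$ for every $k$. This is impossible because $W(f)$ is a cluster point of $(U_k(f))$. ∎

We can now prove the first main result.

**Theorem 3.4.** Let $\mathcal B$ be non-reflexive and let $\varepsilon>0$.

1. For every nonempty compact $Q\subset\mathcal B^*$ there is $M\in\mathcal B^*$ with $\|M\|\le2\max_{G\in Q}\|G\|+\varepsilon$ such that no element of $M+Q$ attains its norm.
2. For every $m$ and every noise law there is a signal $M$ such that, with probability at least $1-\varepsilon$, the data (2) have no representer solution.

**Proof.** Fix a nonzero $\sigma\in\mathcal B^{***}$ which vanishes on $\mathcal B$. Let $Z\subset\mathcal B$ be a closed subspace of finite codimension. Then $\mathcal B^{**}=Z^{\perp\perp}+\mathcal B$, so $\sigma$ does not vanish on $Z^{\perp\perp}$. By Goldstine's theorem the weak\* closure of $B_Z$ is the unit ball of $Z^{\perp\perp}$. Hence every compact family whose sets are such balls satisfies (H).

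The second claim now follows from Lemma 2.5, Theorem 3.3 and Lemma 2.2.

For the first claim apply Theorem 3.3 with $P=Q$, $C_p=B_{\mathcal B}$ and $G_p=p$. It remains to bound $\|M\|$. Let $r=\max_Q\|G\|$. By Lemma 3.1 the limit $\alpha=\lim\|T_n\|$ exists and is positive, and $\tau_p(G_p,R)\ge R\alpha-r$. So (4) holds with $R\alpha=2r+\varepsilon/2$ and $\gamma=\varepsilon/2$. By (b) we have $\|S_n-W\|=\|T_n\|$. If $n_1$ is taken large enough, then

$$\|M\|\le R\sum_j2^{-j}\|T_{n_j}\|\le2r+\varepsilon.\qquad ∎$$

### 3.2 Spaces with the Radon–Nikodým property

Under the RNP each single problem is solvable for a residual set of signals. We need one residual set which serves almost all of uncountably many problems. We obtain it by averaging the problems and then differentiating the solution of the averaged problem.

**Lemma 3.5.** Let $\mathcal B$ have the RNP, let $(C_p,G_p)_{p\in P}$ be a compact family and let $\mu$ be a Borel probability measure on $P$. For a residual set of $M\in\mathcal B^*$, the functional $M+G_p$ attains its supremum on $C_p$ for $\mu$-almost every $p$.

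**Proof.**

***Part 1: (The averaged problem)***

Let $c$ bound the norms of all points of all $C_p$. Let $\mathcal S$ be the set of strongly measurable $u:P\to\mathcal B$ with $u(p)\in C_p$ for all $p$. Let $D\subset\mathcal B\times\mathbb R$ be the closure of the set of points

$$x(u)=\Big(\int u\,d\mu,\ \int G_p(u(p))\,d\mu(p)\Big),\qquad u\in\mathcal S .$$

The set $D$ is nonempty, bounded and convex, and $\mathcal B\times\mathbb R$ has the RNP. By Proposition 2.6(2) the functionals strongly exposing $D$ form a dense $G_\delta$ set, which is invariant under positive scaling. Hence the $M$ for which $(M,1)$ strongly exposes $D$ form a dense $G_\delta$ set in $\mathcal B^*$. Fix such an $M$.

For each $n$ there is $u_n\in\mathcal S$ with

$$(M+G_p)(u_n(p))>h_p(M+G_p)-1/n\qquad\text{for all }p. \tag{6}$$

Indeed, Proposition 2.6(3) gives a continuous selection with this property near any prescribed point of $P$, and finitely many of these can be patched along a Borel partition. In particular

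$$\sup_D\,(M,1)=\int h_p(M+G_p)\,d\mu(p).$$

***Part 2: (A limiting selection)***

Let $A\subset P$ be Borel and let $k\ge n$. The selection $v=1_Au_k+1_{P\setminus A}u_n$ also satisfies (6). So at both $x(v)$ and $x(u_n)$ the functional $(M,1)$ is within $1/n$ of its supremum. The first coordinate of $x(v)-x(u_n)$ is $\int_A(u_k-u_n)\,d\mu$. By strong exposure the limit

$$\nu(A)=\lim_{n\to\infty}\int_Au_n\,d\mu$$

therefore exists in norm. The set function $\nu$ is additive and $\|\nu(A)\|\le c\mu(A)$, so it is a vector measure. By the RNP it has a bounded density $u$.

We claim that $u(p)\in C_p$ almost everywhere. Fix $\eta>0$ and $q\in P$, and put

$$O=\{p:d_H(C_p,C_q)<\eta\},\qquad K=\{f:\operatorname{dist}(f,C_q)\le\eta\}.$$

The set $K$ is closed and convex, and every $u_n$ maps $O$ into $K$. So the average of $u$ over any subset of $O$ of positive measure lies in $K$. Consequently the points of $O$ which $u$ maps into a given closed ball disjoint from $K$ form a null set. As $u$ is essentially separably valued, $u\in K$ almost everywhere on $O$. Finitely many sets $O$ cover $P$, so $\operatorname{dist}(u(p),C_p)\le2\eta$ almost everywhere. Letting $\eta\to0$ proves the claim.

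***Part 3: (The selection is optimal)***

By the definition of $\nu$,

$$\int\psi(p)(u_n(p))\,d\mu(p)\longrightarrow\int\psi(p)(u(p))\,d\mu(p)$$

for every simple Borel function $\psi:P\to\mathcal B^*$. By uniform approximation this also holds for $\psi(p)=M+G_p$. With (6) we obtain

$$\int(M+G_p)(u(p))\,d\mu(p)=\int h_p(M+G_p)\,d\mu(p).$$

By Part 2 the left integrand is at most the right one almost everywhere, so they agree almost everywhere. ∎

**Theorem 3.6.** Let $\mathcal B$ have the RNP. For every $m$ and every noise law there is a residual set of signals for which the data (2) have a representer solution with probability one.

**Proof.** Lemma 2.5 gives compact sets $P_1,P_2,\dots$ of positive measure whose union has measure one. Apply Lemma 3.5 to each of them, with the normalised restriction of the noise law, and intersect the residual sets.

The functionals $N_i$ which occur in $\bigcup_jP_j$ span a $\sigma$-compact subspace of $\mathcal B^*$. It is meagre because $\mathcal B^*$ is infinite dimensional, and we remove it. For $p\in\bigcup_jP_j$ this subspace contains $G_p$ and $Z_p^\perp$, so $M+G_p\notin Z_p^\perp$ for every remaining $M$. Lemma 2.2 completes the proof. ∎

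### 3.3 Spaces without the Radon–Nikodým property

We now construct a dual norm which has a corner, in one of countably many fixed directions, at every norm attaining functional. The construction is related to the renormings of Schachermayer, Sersouri and Werner [19], which build on work of Bourgain and keep the extreme points of the bidual ball away from the space. For separable $\mathcal B^*$, a norm with Haar null $\operatorname{NA}(\mathcal B)$ can also be obtained by combining those renormings with almost everywhere Gâteaux differentiability. The argument below is direct and works in every space.

**Lemma 3.7.** Suppose $\mathcal B$ fails the RNP. Then there are an operator $\Phi:L^1[0,1]\to\mathcal B$ of norm one, a set $A\subset[0,1]$ of positive measure, a number $\delta>0$, and finite dimensional subspaces $F_1\subset F_2\subset\cdots$ whose union is dense in $\mathcal B_0=\overline{\operatorname{ran}\Phi}$, with the following property. For every $k$ there is a finite set $\mathcal V_k\subset B_{\mathcal B^*}\cap F_k^\perp$ such that

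$$\max_{V\in\mathcal V_k}\Phi^*V>\delta\quad\text{almost everywhere on }A .$$

**Proof.** Take a non-representable $\Phi$ of norm one. Its range is separable, so subspaces $F_k$ as stated exist. Let $\rho_k$ be the least upper bound in $L^\infty[0,1]$ of the family

$$\{\Phi^*V:V\in B_{\mathcal B^*}\cap F_k^\perp\}.$$

It is the pointwise supremum of a countable subfamily, and $0\le\rho_{k+1}\le\rho_k\le1$. By the Hahn–Banach theorem,

$$\operatorname{dist}(\Phi\varphi,F_k)\le\int|\varphi|\rho_k\qquad\text{for all }\varphi\in L^1[0,1].$$

Suppose that $\rho_k\to0$ almost everywhere. By Egorov's theorem $[0,1]$ is, up to a null set, a countable disjoint union of sets $A_j$ on which the convergence is uniform. The last inequality shows that $\Phi$ is compact on each $L^1(A_j)$. It is thus represented there by a function bounded by one. These functions together represent $\Phi$, which is a contradiction.

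Hence there are $\delta>0$ and a set $A'$ of measure $a>0$ on which $\rho_k>\delta$ for all $k$. Choose finite sets $\mathcal V_k$ such that $\max_{\mathcal V_k}\Phi^*V>\delta$ on $A'$ outside a set of measure at most $2^{-k-1}a$. Removing these exceptional sets from $A'$ gives $A$. ∎

**Theorem 3.8.** Suppose $\mathcal B$ fails the RNP. Then there are an equivalent norm on $\mathcal B$ and a random functional $N$ with compactly supported law such that, for every $M\in\mathcal B^*$, almost surely $M+N$ does not attain the new norm. For this norm $\operatorname{NA}(\mathcal B)$ is Haar null.

**Proof.**

***Part 1: (The norm)***

With the notation of Lemma 3.7 put $\varepsilon=\delta/4$ and

$$\omega(L)=\|\Phi^*L\|_{L^\infty(A)},\qquad \|L\|'=\varepsilon\|L\|+\omega(L).$$

The seminorm $\omega$ is the supremum of $L(\Phi\varphi)$ over $\varphi$ in the unit ball of $L^1(A)$. So $\|\cdot\|'$ is an equivalent weak\* lower semicontinuous norm on $\mathcal B^*$, and hence is dual to an equivalent norm on $\mathcal B$. All distances below refer to the original norm.

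***Part 2: (Attainment forces a corner)***

Suppose $L(f)=\|L\|'$ for some $f$ in the new unit ball. For $V\in\mathcal B_0^\perp$ we have $V(f)\le\|V\|'=\varepsilon\|V\|$, so $\operatorname{dist}(f,\mathcal B_0)\le\varepsilon$. Choose $k$ with $\operatorname{dist}(f,F_k)\le2\varepsilon$.

The finitely many sets $A_V=A\cap\{\Phi^*V>\delta\}$ with $V\in\mathcal V_k$ cover $A$ up to a null set. So there are $V\in\mathcal V_k$, with $A_V$ of positive measure, and a sign $s$ such that $\operatorname{ess\,sup}_{A_V}s\,\Phi^*L=\omega(L)$. For $t>0$ this gives

$$\omega(L+tsV)\ge\omega(L)+\delta t .$$

On the other hand $|V(f)|\le2\varepsilon$, so

$$\|L-tsV\|'\ge(L-tsV)(f)\ge\|L\|'-2\varepsilon t.$$

Since $\|L-tsV\|\le\|L\|+t$, it follows that

$$\omega(L-tsV)\ge\omega(L)-3\varepsilon t .$$

Adding the two bounds on $\omega$ shows that $L$ belongs to the closed set

$$K_V=\{L\in\mathcal B^*:\omega(L+tV)+\omega(L-tV)-2\omega(L)\ge\varepsilon t\ \text{ for all }t>0\}.$$

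***Part 3: (Corners are almost surely missed)***

For any $L$ the function $r\mapsto\omega(L+rV)$ is convex and $1$-Lipschitz. Its derivative jumps by at least $\varepsilon$ at every $r$ with $L+rV\in K_V$, so there are only finitely many such $r$.

Enumerate $\bigcup_k\mathcal V_k$ as $V_1,V_2,\dots$ and put $N=\sum_j2^{-j}\zeta_jV_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. The law of $N$ has compact support. Conditioning on all $\zeta_i$ with $i\ne j$ shows that $M+N\in K_{V_j}$ with probability zero, for every $M$ and $j$. So all translates of the Borel set $\bigcup_jK_{V_j}$ are null for this law. By Part 2 this set contains every functional which attains the new norm. ∎

## 4 Consequences and Optimality

### 4.1 Two characterisations

Our first characterisation answers the question from the introduction.

**Theorem 4.1.** Fix $m\ge1$ and $y\in\mathbb R^m\setminus\{0\}$. The following are equivalent.

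1. $\mathcal B$ is reflexive.
2. Almost all $(L_1,\dots,L_m)\in(\mathcal B^*)^m$ belong to $\mathcal R_y$.
3. Almost every functional on $\mathcal B$ attains its norm.
4. $\operatorname{NA}(\mathcal B)+Q=\mathcal B^*$ for some compact set $Q$.

**Proof.**

***Part 1: (Reflexive spaces)***

Statements 3 and 4 are clear. By Lemma 2.2 with $M=0$, the set $\mathcal R_y$ contains every linearly independent tuple. Choose a biorthogonal system $(f_j,H_j)_{j\in\mathbb N_m}$ in $\mathcal B\times\mathcal B^*$. All dependent tuples lie in the closed set $\{\det(L_i(f_j))=0\}$. This set meets every translate of $(\operatorname{span}\{H_j\})^m$ in a Lebesgue null set, so it is Haar null. This proves statement 2.

***Part 2: (Non-reflexive spaces)***

Let $\mu$ be any Radon probability measure on $(\mathcal B^*)^m$. Apply Theorem 3.4(2) to the noise law $\delta_y\otimes\mu$. It shows that some translate of the complement of $\mathcal R_y$ contains a Borel set of $\mu$-measure at least $1/2$. So statement 2 fails.

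Every Radon probability measure on $\mathcal B^*$ gives positive mass to a compact set. By Theorem 3.4(1) a translate of that set misses $\operatorname{NA}(\mathcal B)$, so statement 3 fails. Applying Theorem 3.4(1) to $-Q$ gives $M\notin\operatorname{NA}(\mathcal B)+Q$, so statement 4 fails. ∎

**Theorem 4.2.** The following are equivalent.

1. $\mathcal B$ has the RNP.
2. For every equivalent norm, every $m$ and every noise law, there is a residual set of signals for which a representer solution exists almost surely.
3. For every equivalent norm, every $m$ and every $y\ne0$, the set $\mathcal R_y$ is not Haar null.
4. For every equivalent norm, $\operatorname{NA}(\mathcal B)$ is not Haar null.

**Proof.** The RNP is preserved by renorming, so 1 implies 2 by Theorem 3.6. Given 2, the noise law $\delta_y\otimes\mu$ shows that every Radon probability measure $\mu$ is concentrated on some translate of $\mathcal R_y$. This gives 3. The case $m=1$ of 3 gives 4, and 4 implies 1 by Theorem 3.8. ∎

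In a non-reflexive space with the RNP, therefore, neither success nor failure of the representer theorem is negligible, whichever equivalent norm is used.

### 4.2 Further forms of James' theorem

**Corollary 4.3.**

1. On a non-reflexive space every functional is the sum of two functionals which do not attain their norms.
2. A nonempty closed bounded convex set $C\subset\mathcal B$ is weakly compact if and only if almost every functional attains its supremum on $C$.
3. Let $\mathcal B$ be weakly sequentially complete, and let $C_1,\dots,C_n$ be closed bounded convex sets, none of them weakly compact. Then some functional attains its supremum on none of them.

**Proof.** For 1, apply Theorem 3.4(1) to $Q=\{0,L\}$ and write $L=(M+L)+(-M)$.

For 2, every functional attains its supremum on a weakly compact set. If $C$ is not weakly compact, its weak\* closure contains a point outside $\mathcal B$. So (H) holds for every compact family with $C_p=C$. By Theorem 3.3 the functionals which do not attain their supremum on $C$ contain a translate of every compact set. They therefore do not form a Haar null set.

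For 3, each $C_i$ contains a sequence with no weakly Cauchy subsequence, by the Eberlein–Šmulian theorem and weak sequential completeness. By Rosenthal's $l^1$ theorem it contains a sequence equivalent to the unit vector basis of $l^1$. Weak\* cluster points of pairwise disjoint subsequences of such a sequence are linearly independent modulo $\mathcal B$. We can thus choose points $\xi_i$ in the weak\* closure of $C_i$ such that $\xi_1,\dots,\xi_n$ are linearly independent modulo $\mathcal B$. There is $\sigma\in\mathcal B^{***}$ which vanishes on $\mathcal B$ and equals one at each $\xi_i$. Now apply Theorem 3.3 with $P=\mathbb N_n$ and $G_p=0$. ∎

### 4.3 Sharpness

Every space has an equivalent norm under which it is an $l^1$-sum $\mathbb R\oplus_1Z$. A functional $(a,L)$ with $|a|>\|L\|$ attains this norm. So every translate of the line $\mathbb R\times\{0\}$ meets $\operatorname{NA}(\mathcal B)$, and Gaussian noise along this line gives a positive probability of success for every signal.

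This shows that compact sets cannot be replaced by $\sigma$-compact sets in Theorem 3.4(1), and that $\varepsilon$ cannot be zero in Theorem 3.4(2). For this norm $\operatorname{NA}(\mathcal B)$ also has interior points, so it is not Haar null. The renorming in Theorem 3.8 therefore cannot be omitted.

In Theorem 3.6 the residual set of signals cannot in general be replaced by almost all signals. Let $\mathcal B$ be non-reflexive, let $m=1$ and $y=1$, and let the noise be supported on a compact set $Q$. Applying Theorem 3.4(1) to $Q+Q'$ shows that the signals for which failure is certain contain a translate of any compact set $Q'$.

Theorem 3.8 concerns one observation, which is all that Theorem 4.2 requires. We do not know whether the norm can always be chosen so that $\mathcal R_y$ is Haar null for every $m$.

## 5 Examples

The space $l^1$ and the trace class operators on $l^2$ are non-reflexive separable dual spaces, so they have the RNP. Theorems 3.4 and 3.6 thus both apply to infinite dimensional basis pursuit and to nuclear norm minimisation. They continue to apply under every equivalent norm.

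In $l^1$ both effects can be seen explicitly. Let $m=1$ and $y=1$. Suppose the noise $N\in l^\infty$ satisfies $|N(j)|\le\varepsilon_j$, where the $\varepsilon_j$ are positive and decrease to zero. Fix $R\ge3\varepsilon_1$.

- For $M(j)=R-2\varepsilon_j$, the entries of $M+N$ lie in $[0,R)$ and converge to $R$. There is never a representer solution.
- For $M(j)=R+2\varepsilon_j$, the entries exceed $R$ and converge to $R$. The largest entry is attained, so there is always a representer solution.

The spaces $c_0$ and $L^1[0,1]$ fail the RNP, and their usual norms already behave as in Theorem 3.8. On $c_0$ only finitely supported functionals attain their norm. Every line in $l^1$ with direction $(2^{-j})_j$ contains at most one of these.

On $L^1[0,1]$ the functional $t\mapsto M(t)+\zeta t$ can attain its norm only if it is constant on a set of positive measure. For fixed $M\in L^\infty[0,1]$, such sets for different $\zeta$ overlap in at most one point. So this happens for at most countably many $\zeta$, and for uniformly distributed $\zeta$ the representer theorem fails almost surely, whatever the signal.

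## References

[1] M. D. Acosta, A. Aizpuru, R. M. Aron and F. J. García-Pacheco. Functionals that do not attain their norm. *Bull. Belg. Math. Soc. Simon Stevin* 14 (2007), 407–418.

[2] A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *J. Mach. Learn. Res.* 10 (2009), 2507–2529.

[3] E. Bishop and R. R. Phelps. A proof that every Banach space is subreflexive. *Bull. Amer. Math. Soc.* 67 (1961), 97–98.

[4] R. D. Bourgin. *Geometric Aspects of Convex Sets with the Radon–Nikodým Property.* Lecture Notes in Math. 993, Springer, 1983.

[5] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13 (1972), 255–260.

[6] F. Delbaen and J. Orihuela. A multiset version of James's theorem. *J. Funct. Anal.* 280 (2021).

[7] J. Diestel and J. J. Uhl. *Vector Measures.* Amer. Math. Soc., 1977.

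[8] F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. *Adv. Neural Inf. Process. Syst.* 25 (2012).

[9] V. P. Fonf and J. Lindenstrauss. Boundaries and generation of convex sets. *Israel J. Math.* 136 (2003), 157–172.

[10] J. Hagler and W. B. Johnson. On Banach spaces whose dual balls are not weak\* sequentially compact. *Israel J. Math.* 28 (1977), 325–330.

[11] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27 (1992), 217–238.

[12] R. C. James. Weakly compact sets. *Trans. Amer. Math. Soc.* 113 (1964), 129–140.

[13] M. Jiménez Sevilla and J. P. Moreno. A note on norm attaining functionals. *Proc. Amer. Math. Soc.* 126 (1998), 1989–1997.

[14] V. Kadets, G. López, M. Martín and D. Werner. Equivalent norms with an extremely nonlineable set of norm attaining functionals. arXiv:1709.01756.

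[15] E. Matoušková and C. Stegall. A characterization of reflexive Banach spaces. *Proc. Amer. Math. Soc.* 124 (1996), 1083–1090.

[16] E. Michael. Continuous selections I. *Ann. of Math.* 63 (1956), 361–382.

[17] R. R. Phelps. Dentability and extreme points in Banach spaces. *J. Funct. Anal.* 17 (1974), 78–90.

[18] J. D. Pryce. Weak compactness in locally convex spaces. *Proc. Amer. Math. Soc.* 17 (1966), 148–155.

[19] W. Schachermayer, A. Sersouri and E. Werner. Moduli of non-dentability and the Radon–Nikodým property. *Israel J. Math.* 65 (1989), 225–257.

[20] K. Schlegel. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605.

[21] K. Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284.

[22] K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433.

## A Appendix

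The first two parts of the following proof adapt arguments of James and Pryce [12, 18] to a family of sets. The third is a diagonal stabilisation of the kind used by Hagler and Johnson [10].

**Proof of Lemma 3.1.** Call $(S_n')$ a *refinement* of $(S_n)$ if $S_n'\in\operatorname{co}\{S_i:i\ge n\}$ for all $n$. Subsequences are refinements. Given successive refinements $(S_n^{(1)}),(S_n^{(2)}),\dots$, the diagonal sequence satisfies $S_n^{(n)}\in\operatorname{co}\{S_i^{(j)}:i\ge n\}$ for $n\ge j$.

For a sequence in $B_{\mathcal B^*}$, call $\bigcap_n\overline{\operatorname{co}}^{\,w^*}\{S_i:i\ge n\}$ its *core*. The core is nonempty by weak\* compactness, and it can only shrink under refinement. Each of its elements $W$ satisfies

$$\liminf_n S_n(f)\le W(f)\le\limsup_n S_n(f)\qquad\text{for all }f\in\mathcal B. \tag{7}$$

***Part 1: (A uniform lower bound)***

Normalise $\|\sigma\|=1$. For each $p$ choose $\xi_p$ in the weak\* closure of $C_p$ with $\theta_p:=\sigma(\xi_p)/4>0$. By compactness there is a finite set $P_0\subset P$ such that every $p\in P$ satisfies $d_H(C_p,C_q)<\theta_q$ for some $q\in P_0$. Let $\theta=\min_{q\in P_0}\theta_q$.

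We alternately choose $S_n\in B_{\mathcal B^*}$ and $f_{n,q}\in C_q$ for $q\in P_0$. Goldstine's theorem applied to $\sigma$ gives $S_n$ with

$$\xi_q(S_n)>3\theta_q,\qquad|S_n(f_{k,q})|<1/n\qquad(q\in P_0,\ k<n).$$

We then take $f_{n,q}\in C_q$ with $|S_i(f_{n,q})-\xi_q(S_i)|<1/n$ for all $i\le n$.

By (7) every $W$ in the core vanishes at every $f_{k,q}$. For $S\in\operatorname{co}\{S_n:n\ge1\}$ and $q\in P_0$ it follows that

$$h_q(S-W)\ge\lim_kS(f_{k,q})=\xi_q(S)\ge3\theta_q.$$

Since $\|S-W\|\le2$, we get

$$h_p(S-W)\ge\theta\qquad\text{for all }p\in P. \tag{8}$$

Let $E$ be the closed span of the $S_n$ and of the compact set $\{G_p:p\in P\}$.

***Part 2: (The elements of the core become indistinguishable)***

Fix $p\in P$ and $L\in E$. For infinite $I\subset\mathbb N$ put

$$r(I)=\sup_{f\in C_p}\ \limsup_{n\in I}\,(L-S_n)(f).$$

Starting from $I_1=\mathbb N$, choose $g_k\in C_p$ and an infinite set $I_{k+1}\subset I_k$ such that $(L-S_n)(g_k)>r(I_k)-1/k$ for all $n\in I_{k+1}$. Pass to a subsequence whose indices eventually lie in each $I_k$. By (7), every $W$ in its core satisfies

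$$r(I_k)-1/k\le h_p(L-W)\le r(I_k)\qquad\text{for all }k .$$

So $h_p(L-W)$ is the same for all such $W$.

Repeat this for a countable dense set of pairs $(p,L)\in P\times E$ and take the diagonal subsequence. By continuity and positive homogeneity, $h_p(L-tW)$ is independent of the element $W$ of its core for all $p\in P$, $L\in E$ and $t\ge0$. Fix $W_0$ in this core. Then (b) holds for the present sequence and all its refinements, and so does (a), by (8).

***Part 3: (Limits along all convex combinations)***

Fix $p\in P$, $L\in E+\mathbb RW_0$ and $t\ge0$. The function $\psi(S)=h_p(L+t(S-W_0))$ is convex and bounded on $B_{\mathcal B^*}$. Its infima $\alpha_n$ over $\operatorname{co}\{S_i:i\ge n\}$ increase to a finite limit $\alpha$. Choose $S_n'\in\operatorname{co}\{S_i:i\ge n\}$ with $\psi(S_n')\le\alpha+1/n$. By convexity,

$$\alpha_n\le\psi(S)\le\alpha+1/n\qquad\text{for all }S\in\operatorname{co}\{S_i':i\ge n\}.$$

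This is the convergence required in (c) at the point $(p,L,t)$, with $\tau_p(L,t)=\alpha$. It persists under further refinement.

Repeat this for a countable dense set of triples and take the diagonal sequence. The functions

$$(p,L,t)\mapsto h_p(L+t(S-W_0)),\qquad S\in B_{\mathcal B^*},$$

are equicontinuous. The convergence therefore extends to all triples and is uniform on compact sets, which proves (c). ∎
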